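\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{\Large A Short Proof of Prescribed-Time Fully Distributed Nash
Equilibrium Seeking for Strongly Monotone Games on Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng and Hu showed that two consensus-based gradient algorithms reach the
Nash equilibrium (NE) of a game at a prescribed time, provided that the
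pseudo-gradient is $\varepsilon$-strongly monotone and $\iota$-Lipschitz and
the communication graph is fixed, undirected and connected. One algorithm
uses a sufficiently large static gain $\kappa$; the other adapts its edge
gains without global information. This paper derives both theorems from one
short inequality, obtained by applying monotonicity at the actions actually
played instead of at the average estimate. The proof uses no time
transformation, change of coordinates, invariance principle or Barbalat-type
lemma.

Two further results follow: 1) the static gain condition is relaxed from
$\kappa\lambda_2>\iota^2/\varepsilon+\iota$ to
$\kappa\lambda_2>\iota^2/\varepsilon$, where $\lambda_2$ is the algebraic
connectivity; and 2) on undirected graphs that switch with a dwell time, the
adaptive algorithm converges from all initial states and gains if and only if
the last graph before the deadline is connected. In particular, the extension
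to jointly connected graphs stated by Feng and Hu does not hold.
\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, Prescribed time, Adaptive gains, Strong
monotonicity, Switching graphs.
\end{IEEEkeywords}

\section{Introduction}
In distributed Nash equilibrium (NE) seeking, a player's cost depends on
actions that the player cannot observe. Each player therefore keeps an
estimate of the whole action profile, averages it with those of its
neighbors, and evaluates its gradient at that estimate. The analysis meets
two difficulties: 1) the resulting vector field need not be monotone, even
for a strongly monotone game; and 2) with adaptive gains, the usual Lyapunov
function need not tend to zero.

\textit{Related literature:} the dynamics studied here go back to Gadjov and
Pavel \cite{GP}. The standard answer to the first difficulty is a restricted
monotonicity inequality, proved by decomposing the state into consensus and
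disagreement components \cite{GP,Pavel,TSN,BG}; see also \cite{BG22} for
weaker smoothness hypotheses. Adaptive gains that remove the need for global
information appear in \cite{DG,YH,BG}. Feng and Hu \cite{FH} combined these
dynamics with a factor that blows up at a chosen time $T$, a technique
surveyed in \cite{SYL}. Their main results give convergence at $T$ for a
static gain \cite[Thm.~1]{FH} and for adaptive edge gains
\cite[Thm.~3]{FH}. Other prescribed-time algorithms, designed for constrained
games, were later given in \cite{Qian,MKKC}.

\textit{Research gap:} the proof in \cite{FH} stretches $[0,T)$ to an
infinite interval, characterizes the equilibria, decomposes the state, bounds
four inner products, and invokes LaSalle's principle. Quoting the restricted
monotonicity lemma of \cite{Pavel,BG} shortens the text but only moves that
work elsewhere. Qian \cite{Qian} avoids LaSalle's principle by inserting a
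growing factor in the adaptation law, which changes the algorithm, and
retains the four-term expansion. \textbf{\textit{The aim here is an
elementary proof for the unchanged algorithms that needs none of these
steps.}}

The contributions are as follows. All of them concern undirected graphs and
strongly monotone, Lipschitz pseudo-gradients.

\begin{itemize}
\item Restricted monotonicity is proved with a single error term
(Lemma~\ref{lem}). On a fixed connected graph this yields the static theorem
under a weaker gain condition than that of \cite{FH}
(Theorem~\ref{thm:static}).

\item On the same graphs, the fully distributed theorem is proved at full
strength, in the original time variable, from Lemma~\ref{lem} and the
convergence of bounded monotone functions (Theorem~\ref{thm:adaptive}).

\item Two further statements of \cite{FH} are corrected. Under switching with
a dwell time, global convergence is decided by the last graph before $T$, so
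joint connectivity does not suffice (Theorem~\ref{thm:switch}). On a fixed
connected graph the NE is maintained after $T$ (Theorem~\ref{thm:hold}), but
the input need not be differentiable at $T$ (Example~\ref{ex:smooth}).
\end{itemize}

The splitting behind Lemma~\ref{lem} was used by Ye and Hu \cite{YH} for a
different algorithm; Remarks~\ref{rem:static} and \ref{rem:adaptive} say what
is borrowed. Sections II and III fix the setting. Section IV contains the
proofs, with theorems numbered as their counterparts in \cite{FH}. Section V
gives two exactly solvable examples, and Section VI concludes.

\section{Preliminaries}
\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\col(\cdot)$ stacks vectors, and
$1_N\otimes p=\col(p,\dots,p)$. We use Gr\"onwall's inequality and the basic
theory of differential equations with locally Lipschitz right-hand side:
solutions exist locally, are unique, depend continuously on their initial
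data, and can be continued while they remain bounded.

\subsection{Convex Analysis}
Let $\varepsilon,\iota>0$. A map $F:\R^n\to\R^n$ is $\varepsilon$-strongly
monotone and $\iota$-Lipschitz if, for all $x,y$,
\begin{align*}
(x-y)^{\top}(F(x)-F(y))&\ge\varepsilon\|x-y\|^2,\\
\|F(x)-F(y)\|&\le\iota\|x-y\|.
\end{align*}
Such a map has exactly one zero, since expanding the square shows that
$x\mapsto x-(\varepsilon/\iota^2)F(x)$ is a contraction with factor
$(1-\varepsilon^2/\iota^2)^{1/2}$.

\subsection{Graph Theory}
\textit{Fixed graph:} an undirected graph $\cG$ on $N\ge2$ nodes is given by
weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$. The second smallest eigenvalue
$\lambda_2$ of its Laplacian is positive exactly when $\cG$ is connected. By
its variational characterization, vectors $y^1,\dots,y^N$ with mean $\bar y$
satisfy
\begin{equation}\label{eq:gap}
\sum_{i<j}a_{ij}\|y^i-y^j\|^2\ge\lambda_2\sum_i\|y^i-\bar y\|^2 .
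\end{equation}

\textit{Switching graph:} the weights are piecewise constant,
right-continuous functions of time. The graph has a dwell time if consecutive
switches are separated by at least some $\tau>0$.

\begin{assumption}\label{as:graph}
The graph is fixed, undirected and connected.
\end{assumption}

\section{Problem Formulation}
\subsection{Non-cooperative Game over Networks}
Player $i\in\{1,\dots,N\}$ chooses $x_i\in\R^{n_i}$ and pays
$J_i(x)=J_i(x_i,x_{-i})$, where $x=\col(x_1,\dots,x_N)\in\R^n$ and $x_{-i}$
lists the other players' actions. The matrix $\cR_i$ extracts the $i$th
block, so that $\cR_ix=x_i$.

\begin{definition}
A profile $x^*$ is an NE if $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ for every
$i$.
\end{definition}

\begin{assumption}\label{as:game}
Each $J_i$ is differentiable in $x_i$, and the pseudo-gradient
$F=\col(\nabla_1J_1,\dots,\nabla_NJ_N)$ is $\varepsilon$-strongly monotone
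and $\iota$-Lipschitz.
\end{assumption}

Each $J_i(\cdot,x_{-i})$ then has a monotone gradient and is convex. Hence
the unique zero $x^*$ of $F$ is the unique NE. The additional
$\mathcal C^2$ hypothesis of \cite{FH} is not needed for convergence.

\subsection{Main Objective}
Player $i$ stores an estimate $\bx^i=\col(x^i_1,\dots,x^i_N)\in\R^n$, whose
block $x^i_i=x_i$ is its actual action. Put $\bx=\col(\bx^1,\dots,\bx^N)$ and
$\tilde\bx=1_N\otimes x^*$.

\begin{problem}
Given $T>0$, show that the algorithms of \cite{FH}, recalled below, yield
$\bx(t)\to\tilde\bx$ as $t\uparrow T$ from every initial state.
\end{problem}

\section{Prescribed-Time Distributed NE Seeking}
Fix $c>0$. Let $\mu(t)=c+1/(T-t)$ for $t<T$ and $\mu(t)=c$ for $t\ge T$, so
that $\int_0^T\mu\,dt=\infty$. The algorithms of \cite{FH} have the form
\begin{equation}\label{eq:alg}
\begin{split}
\dot\bx^i&=\mu(t)\,\bu^i,\\
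\bu^i&=-\cR_i^{\top}\nabla_iJ_i(\bx^i)
       -\sum_j\kappa_{ij}a_{ij}(\bx^i-\bx^j),
\end{split}
\end{equation}
with one gain $\kappa_{ij}=\kappa_{ji}$ for each pair of players. Write
\begin{align*}
x&=\col(\cR_i\bx^i)_{i=1}^N, &
\bF(\bx)&=\col(\cR_iF(\bx^i))_{i=1}^N,\\
V&=\tfrac12\|\bx-\tilde\bx\|^2, &
q_{ij}&=a_{ij}\|\bx^i-\bx^j\|^2 .
\end{align*}
Thus $x$ is the profile being played and $\bF(\bx)$ collects the gradients
that the players compute. Differentiating $V$ and pairing the terms $(i,j)$
and $(j,i)$ gives
\begin{equation}\label{eq:V}
\dot V=-\mu\Big[(x-x^*)^{\top}\bF(\bx)+\sum_{i<j}\kappa_{ij}q_{ij}\Big].
\end{equation}

\subsection{Prescribed-Time NE Seeking With a Static Gain}

\begin{lemma}\label{lem}
Let Assumptions \ref{as:graph} and \ref{as:game} hold and let
$k\lambda_2>\iota^2/\varepsilon$. There is $\alpha>0$, depending only on
$N,\varepsilon,\iota$ and $k\lambda_2$, such that for all $\bx\in\R^{Nn}$,
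\begin{equation}\label{eq:key}
(x-x^*)^{\top}\bF(\bx)+k\sum_{i<j}q_{ij}\ge\alpha V .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\bar x$ be the mean of the $\bx^i$, and put
$d=\|\bx-1_N\otimes\bar x\|$ and $r=\|x-x^*\|$. A block of a vector is no
longer than the vector, so
\begin{equation}\label{eq:block}
\begin{split}
\|x-\bar x\|^2&\le\textstyle\sum_i\|\bx^i-\bar x\|^2=d^2,\\
\|\bF(\bx)-F(\bar x)\|^2&\le\textstyle\sum_i\|F(\bx^i)-F(\bar x)\|^2
\le\iota^2d^2 .
\end{split}
\end{equation}
By the triangle inequality, $\|\bF(\bx)-F(x)\|\le2\iota d$ and
$\|\bx^i-x\|\le2d$. The first bound, together with
$(x-x^*)^{\top}F(x)\ge\varepsilon r^2$ and \eqref{eq:gap}, shows that the
left side of \eqref{eq:key} is at least
\[
\varepsilon r^2-2\iota rd+k\lambda_2d^2 .
\]
The second gives $V\le\frac N2(r+2d)^2$. The displayed quadratic form is
positive definite because $\varepsilon k\lambda_2>\iota^2$, so it dominates a
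positive multiple of $\frac N2(r+2d)^2$.
\end{IEEEproof}

\begin{theorem}\label{thm:static}
Let Assumptions \ref{as:graph} and \ref{as:game} hold, and let
$\kappa_{ij}\equiv\kappa$ with
\begin{equation}\label{eq:gain}
\kappa\lambda_2>\iota^2/\varepsilon .
\end{equation}
For every $\bx(0)$, the solution of \eqref{eq:alg} exists on $[0,T)$ and
$\bx(t)\to\tilde\bx$ as $t\uparrow T$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:V} and Lemma~\ref{lem} with $k=\kappa$, we have
$\dot V\le-\alpha\mu V$. The solution is therefore bounded, exists on
$[0,T)$, and satisfies $V(t)\le e^{-\alpha ct}(1-t/T)^{\alpha}V(0)$.
\end{IEEEproof}

\begin{remark}\label{rem:static}
Inequality \eqref{eq:key} is known for $k\lambda_2>\iota^2/\varepsilon+\iota$;
see \cite[Lem.~3]{Pavel}, the analogous \cite[Lem.~4]{BG}, and \cite{FH}. The
second line of \eqref{eq:block} is the known Lipschitz bound for $\bF$
\cite[Lem.~3]{BG}. The usual proof applies monotonicity at $\bar x$. It must
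then split both factors of $(x-x^*)^{\top}\bF(\bx)$, and the product of the
two disagreement parts causes the extra $\iota$. Applying monotonicity at $x$
leaves the first factor whole.

Ye and Hu \cite[eq.~(14)]{YH} split at $x$ for a leader-following scheme,
where a separate Lyapunov term for the estimation error brings further cross
terms. For aggregative games, a threshold of the shape \eqref{eq:gain}
appears in \cite[Alg.~3]{BG}. The observation made here is that for
\eqref{eq:alg} the one bound $\|\bF(\bx)-F(x)\|\le2\iota d$ controls the whole
loss of monotonicity.
\end{remark}

As in \cite{FH}, solutions are extended through $T$ by continuity. Let
$\bu=\col(\bu^1,\dots,\bu^N)$.

\begin{theorem}\label{thm:hold}
Under the hypotheses of Theorem~\ref{thm:static}, $\bx(t)=\tilde\bx$ and
$\bu(t)=0$ for $t\ge T$, and $\bu$ is continuous and bounded on $[0,\infty)$.
If $F$ is $\mathcal C^1$, then so is $\bu$ away from $t=T$.
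\end{theorem}

\begin{IEEEproof}
The input vanishes at $\tilde\bx$ whatever the gains, so by uniqueness the
solution is constant from time $T$ on. As a continuous function of the state,
$\bu$ is continuous in $t$. It vanishes outside $[0,T]$ and is thus bounded.
The last claim is the chain rule.
\end{IEEEproof}

In \cite[Thm.~2]{FH} smoothness is asserted at $t=T$ as well.
Example~\ref{ex:smooth} shows that this can fail.

\subsection{Prescribed-Time and Fully Distributed NE Seeking}
The fully distributed algorithm of \cite{FH} couples \eqref{eq:alg} with
\begin{equation}\label{eq:adapt}
\dot\kappa_{ij}=\mu(t)\,\gamma_{ij}\,q_{ij},
\end{equation}
where the constants $\gamma_{ij}=\gamma_{ji}>0$ are arbitrary.

\begin{theorem}\label{thm:adaptive}
Let Assumptions \ref{as:graph} and \ref{as:game} hold. For every $\bx(0)$ and
all real $\kappa_{ij}(0)=\kappa_{ji}(0)$, the solution of \eqref{eq:alg},
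\eqref{eq:adapt} exists on $[0,T)$, and as $t\uparrow T$,
\begin{enumerate}
\item $\bx(t)\to\tilde\bx$;
\item each $\kappa_{ij}(t)$ is nondecreasing and has a finite limit.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $k$ as in Lemma~\ref{lem} and set
\[
W=V+\sum_{i<j}\frac{(\kappa_{ij}-k)^2}{2\gamma_{ij}} .
\]
By \eqref{eq:V}, \eqref{eq:adapt} and \eqref{eq:key},
\begin{equation}\label{eq:W}
\dot W=-\mu\Big[(x-x^*)^{\top}\bF(\bx)+k\sum_{i<j}q_{ij}\Big]
\le-\alpha\mu V .
\end{equation}
So $W\le W(0)$, the estimates and gains are bounded, and the solution exists
on $[0,T)$. The functions $W$ and $\kappa_{ij}$ are bounded and monotone,
since $\dot W\le0\le\dot\kappa_{ij}$. They therefore converge as
$t\uparrow T$, and hence so does $V$. Its limit is zero, because
$\int_0^T\mu V\,dt\le W(0)/\alpha$ by \eqref{eq:W}, whereas $\mu$ is not
integrable near $T$.
\end{IEEEproof}

Since every $q_{ij}$ vanishes at $\tilde\bx$, Theorem~\ref{thm:hold} and its
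proof apply to this algorithm too.

\begin{remark}\label{rem:adaptive}
The function $W$ is the one in \cite{FH}, and its gain term is standard in
adaptive control \cite{DG,YH}, as is the convergence of bounded monotone
gains. What shortens the proof is the order of the steps. In \cite{FH,YH} the
state is treated first, by LaSalle's principle. Treating the gains first
shows that $V$ has a limit, and an integral identifies it. Neither autonomy
nor uniform continuity is required, which is why no time transformation is
needed.
\end{remark}

\subsection{Fully Distributed NE Seeking on Switching Topologies}
Theorem 4 of \cite{FH} asserts the conclusions of Theorem~\ref{thm:adaptive}
for graphs that have a dwell time and are jointly connected, meaning that
their unions over consecutive windows of bounded length are connected. A
dwell time, however, allows only finitely many switches before $T$. One graph
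$\cG^\circ$ is thus active on a final interval $[t^\circ,T)$, and this graph
decides the matter.

\begin{theorem}\label{thm:switch}
Let Assumption~\ref{as:game} hold, and let the graph be undirected and switch
with a dwell time. Every solution of \eqref{eq:alg}, \eqref{eq:adapt} exists
on $[0,T)$. Moreover:
\begin{enumerate}
\item if $\cG^\circ$ is connected, both conclusions of
Theorem~\ref{thm:adaptive} hold for all initial data;
\item if $\cG^\circ$ is disconnected, $\bx(t)\not\to\tilde\bx$ as
$t\uparrow T$ for an open dense set of initial data
$(\bx(0),(\kappa_{ij}(0))_{i<j})$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The equality in \eqref{eq:W} holds between switches for any graph and any
$k$. Take $k=0$. The estimates \eqref{eq:block}, with $x^*$ in place of
$\bar x$, give $\|x-x^*\|^2\le2V$ and $\|\bF(\bx)\|^2\le2\iota^2V$, so
$|\dot W|\le2\iota\mu W$. Hence no solution escapes, forward or backward, on
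a compact subinterval of $[0,T)$. In particular, the map $\Phi$ taking the
estimates and gains at time $0$ to those at time $t^\circ$ is a homeomorphism
of $\R^{Nn}\times\R^{N(N-1)/2}$.

For 1), apply the proof of Theorem~\ref{thm:adaptive} on $[t^\circ,T)$.

For 2), choose a component $C$ of $\cG^\circ$ and a player $\ell\notin C$,
and put $h=\sum_{i\in C}(x^i_\ell-x^*_\ell)$. On $[t^\circ,T)$ we have
$\dot h=0$: the gradient terms drop out because $\cR_\ell\cR_i^{\top}=0$ for
$i\ne\ell$, and the coupling terms within $C$ cancel in pairs. Convergence
therefore requires $h=0$ at time $t^\circ$. It fails on
$\Phi^{-1}(\{h\ne0\})$, which is open and dense.
\end{IEEEproof}

\begin{remark}
An open dense set contains data with all gains positive, as \cite{FH}
permits. Three players whose only edge alternates periodically between
$\{1,2\}$ and $\{2,3\}$ thus give a counterexample to \cite[Thm.~4]{FH}, for
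any period and any admissible game. The proof given there divides by the
least $\lambda_2$ among the finitely many graphs, which is positive only if
all of them are connected. That case is covered by part 1).
\end{remark}

\section{Analytical Examples}
Take two players with scalar actions, $a_{12}=1$, a static gain $\kappa>0$,
and
\[
J_1=\tfrac12(x_1)^2+bx_1x_2,\qquad J_2=\tfrac12(x_2)^2-bx_1x_2 .
\]
Then $x^*=0$, $\varepsilon=1$, $\iota^2=1+b^2$ and $\lambda_2=2$. In the
complex variables $\xi=x^1_1+\mathrm{i}x^2_2$ and
$\eta=x^2_1+\mathrm{i}x^1_2$, system \eqref{eq:alg} reads
\[
\begin{bmatrix}\dot\xi\\ \dot\eta\end{bmatrix}
=\mu(t)\begin{bmatrix}-1-\kappa&\kappa+\mathrm{i}b\\
\kappa&-\kappa\end{bmatrix}
\begin{bmatrix}\xi\\ \eta\end{bmatrix}.
\]
The matrix has characteristic polynomial
\[
p(s)=s^2+(1+2\kappa)s+\kappa(1-\mathrm{i}b).
\]

\begin{example}[Size of the Static Gain]
For $b=(1+2\kappa)/\sqrt\kappa$ we have $p(\mathrm{i}\sqrt\kappa)=0$. A
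solution starting at the corresponding eigenvector keeps a constant nonzero
norm. Here
\[
\frac{\kappa\lambda_2}{\iota^2/\varepsilon}
=\frac{2\kappa}{4\kappa+5+1/\kappa}\to\frac12
\quad\text{as }\kappa\to\infty .
\]
Hence the right side of \eqref{eq:gain} cannot be multiplied by any constant
smaller than $1/2$.
\end{example}

\begin{example}[Behavior at the Deadline]\label{ex:smooth}
Let $b=0$ and let $\kappa$ be as large as desired. Since $p(0)=\kappa$ and
$p(-1/2)=-1/4$, there is a root $-m$ with $0<m<1/2$. Starting at its
eigenvector gives, for $t<T$,
\[
\bx(t)=e^{-mct}(1-t/T)^m\bx(0),\qquad \bu(t)=-m\bx(t).
\]
So $\bu$ is not differentiable at $T$, and the velocity $\mu\bu$ is
unbounded. The smoothness claim of \cite[Thm.~2]{FH} fails whichever of the
two is regarded as the control signal.
\end{example}

\section{Conclusion}
For games with a strongly monotone, Lipschitz pseudo-gradient on a fixed
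connected undirected graph, the two convergence theorems of Feng and Hu rest
on two elementary facts. The gradients that the players compute differ from
the true ones by at most $2\iota$ times the disagreement, and bounded
monotone functions converge. This proof also lowers the static gain
threshold. When the graph switches with a dwell time, the adaptive algorithm
converges from all initial data exactly when the last graph before the
deadline is connected. The best universal factor in \eqref{eq:gain} lies
between $1/2$ and $1$ and is not determined here.

\end{document}
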